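# Beyond Łojasiewicz: Optimal Last-Iterate Rates of Policy Gradients with $f$-SoftArgmax Parameterization & Anchoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic policy gradient methods without preconditioning are simple to run, but their explicit guarantees are far from the statistical limit. For finite MDPs, Labbi, Tiapkin, Mangold and Moulines (2026) proved that the last iterate is $\epsilon$-optimal after $\tilde O(\epsilon^{-12})$ samples under a Tsallis parameterization, and after exponentially many under softmax. We keep their parameterizations, assumptions and gradient estimator, and replace their projection by an *anchor* term generated by the same $f$-divergence. For softmax, this term is the gradient of the classical log-barrier. We show that blocks of noisy gradient steps do at least as well as approximate, damped value iteration. As a consequence, softmax REINFORCE with one trajectory per update has **last-iterate sample complexity $\tilde O(\epsilon^{-2})$**, with high probability, at every state, and with explicit polynomial constants. The exponent $2$ is optimal. For $\alpha$-Tsallis policies, we lower the exponent from $8+4/(1-\alpha)$ to $5-3\alpha$.

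## 1 Introduction

Policy gradient methods update the parameters of a policy along a sampled gradient of its value (Williams, 1992). Even in a finite MDP, their worst-case behavior is delicate. Softmax gradients almost vanish near deterministic policies, and exact gradient ascent can need exponential time (Li et al., 2023). Preconditioning avoids this problem: policy mirror descent uses $\tilde O(\epsilon^{-2})$ samples (Lan, 2023). We ask whether plain stochastic gradient steps can reach the same rate.

Labbi et al. (2026) obtained the first explicit last-iterate guarantees for such steps. Their method, $f$-PG, couples an $f$-softargmax parameterization with an $f$-divergence regularizer, and projects onto a region where a Polyak–Łojasiewicz (PL) inequality holds. The PL constant is exponentially small for softmax and polynomially small for Tsallis generators. Their best bound for the unregularized problem is
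$$\tilde O\big(\epsilon^{-12}(1-\gamma)^{-36}\rho_{\min}^{-14}\,\underline\nu^{-11}\big),$$
where $\rho_{\min}$ and $\underline\nu$ are the smallest entries of the initial distribution and of the reference policy.

In this paper, we replace the projection by a small drift toward the reference policy, and analyze the resulting method without a PL inequality. With softmax, the bound becomes
$$\tilde O\big(\epsilon^{-2}(1-\gamma)^{-10}\rho_{\min}^{-2}\,\underline\nu^{-7}\big).$$
To our knowledge, the best earlier explicit exponent for unpreconditioned softmax-type methods was $4.5$, and it required momentum and averaging over iterates (Table 1).

**Table 1.** Explicit sample complexities of unpreconditioned methods on the unregularized objective.

| | Parameterization | Mechanism | Last iterate | Samples |
|---|---|---|---|---|
| Zhang et al. (2021a) | softmax | log-barrier | no | $\tilde O(\epsilon^{-6})$ |
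| Ding et al. (2022) | softmax | log-barrier, momentum | no | $\tilde O(\epsilon^{-4.5})$ |
| Cesani et al. (2026), bandits | softmax | log-barrier | no | $O(\epsilon^{-5})$ |
| Labbi et al. (2026) | softmax | entropy, projection | yes | $e^{O(1/\epsilon)}$ |
| Labbi et al. (2026) | $\alpha$-Tsallis | Tsallis, projection | yes | $\tilde O(\epsilon^{-8-4/(1-\alpha)})$ |
| **Corollary 4.3** | softmax | anchor (log-barrier) | yes | $\tilde O(\epsilon^{-2})$ |
| **Corollary 4.5** | $\alpha$-Tsallis | anchor | yes | $\tilde O(\epsilon^{-(5-3\alpha)})$ |

We make three contributions.

- We prove two structural results for $f$-softargmax policies. The curvature of each state's value is controlled by its own gradient, and an action with a large advantage has a logit drift that does not degenerate with its probability.
- We deduce a high-probability last-iterate bound in sup norm. It covers regularized and unregularized objectives and every generator allowed by Labbi et al. (2026).
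- For softmax, we obtain the optimal exponent and an anytime schedule with regret $\tilde O(\sqrt T)$. We also show that Tsallis policies with $\alpha<1/2$ cannot attain this exponent with bounded step sizes.

Section 2 fixes the setting, Section 3 gives the structural results, and Section 4 gives the rates. All proofs are in the appendix.

**Related work.** *(Policy gradient methods.)* Agarwal et al. (2021) proved polynomial rates for the log-barrier with exact gradients. Its stochastic analyses (Zhang et al., 2021a; Yuan et al., 2022; Ding et al., 2022; Cesani et al., 2026) obtain worst-case bounds by controlling how often the iterates are far from stationary. Rates of order $\epsilon^{-2}$ are known with variance reduction under further conditions. These include a locally Lipschitz inverse of the occupancy map (Zhang et al., 2021b), Fisher non-degeneracy (Fatkhullin et al., 2023), and a positive gradient-domination constant along the iterates (Kumar et al., 2026; see Mei et al., 2020). We need none of these conditions and use no variance reduction.

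*(Techniques.)* For softmax without entropy, our algorithm is the known log-barrier method, and the novelty is the analysis. For general $f$, the anchor is the gradient of a Fenchel–Young loss (Blondel et al., 2020; Roulet et al., 2025). Statewise monotonicity and conservation of the sum of the logits appear, for exact gradients, in Agarwal et al. (2021). See Lattimore (2026) for a finite-time study of the logits in unregularized bandits. Bounding the softmax Hessian by the gradient is due to Mei et al. (2021), and Mei et al. (2023) used this to absorb noise in bandits. Lemma B.1 is a discounted version of the entrywise perturbation principle of O'Cinneide (1993).

## 2 Background

**Reinforcement learning.** We work with an MDP with $S$ states, $A\ge2$ actions, kernel $P$, rewards $r(s,a)\in[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\rho$. Write $\bar\gamma=1-\gamma$. Fix a reference policy $\nu$ with $\underline\nu=\min_{s,a}\nu(a|s)>0$, so that $A\underline\nu\le1$.

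**Parameterizations on the simplex.** For a convex generator $f$, let $D_f(p\|p')=\sum_ap'(a)f(p(a)/p'(a))$. The $f$-softargmax policy with logits $\theta\in\mathbb R^{S\times A}$ is
$$\pi_\theta(\cdot|s)=\arg\max_{p}\big\{\langle p,\theta(s,\cdot)\rangle-D_f(p\|\nu(\cdot|s))\big\},$$
where $p$ ranges over distributions on actions. The maximal value is denoted $\operatorname{softmax}_f(\theta;s)$.

**$f$-regularized value functions.** For a temperature $\lambda\ge0$, let
$$r_\theta(s,a)=r(s,a)-\lambda D_f(\pi_\theta(\cdot|s)\|\nu(\cdot|s)),\qquad v_\theta(s)=\mathbb E_s^{\pi_\theta}\sum_{i\ge0}\gamma^ir_\theta(s_i,a_i).$$
Put $q_\theta=r+\gamma Pv_\theta$ and $v_\theta(\rho)=\langle\rho,v_\theta\rangle$. The unregularized problem is the case $\lambda=0$. The operator
$$(\mathcal Tv)(s)=\max_p\big\{\langle p,(r+\gamma Pv)(s,\cdot)\rangle-\lambda D_f(p\|\nu(\cdot|s))\big\}$$
is a $\gamma$-contraction in sup norm, and its fixed point is the optimal value $v_\star\ge v_\theta$ (Geist et al., 2019).

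## 3 Coupling Parameterization & Anchoring

A regularizer that is a function of the policy reaches the logits through the policy's Jacobian, which is small for rare actions. We use the generator to penalize the logits directly:
$$\mathcal L(\theta)=\sum_s\big[\operatorname{softmax}_f(\theta;s)-\langle\nu(\cdot|s),\theta(s,\cdot)\rangle\big],\qquad-\nabla\mathcal L(\theta)=\nu-\pi_\theta .$$
We call $\nu-\pi_\theta$ the *anchor*. For softmax, $\mathcal L(\theta)=\sum_s\mathrm{KL}(\nu(\cdot|s)\|\pi_\theta(\cdot|s))$.

**Assumption $\mathbf A_f$.** The generator is continuous on $[0,1/\underline\nu]$ and three times differentiable on $(0,1/\underline\nu]$. It satisfies $f''>0$, $f(1)=f'(1)=0$ and $f'(0^+)=-\infty$, and $f'/f''$ is bounded. For some $\omega\ge1$,
$$\frac1{uf''(u)}\le\omega,\qquad\frac{|f'''(u)|}{f''(u)^2}\le\omega\qquad(0<u\le1/\underline\nu).$$

**Assumption $\mathbf A_\rho$.** $\rho_{\min}=\min_s\rho(s)>0$.

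Both follow from the assumptions of Labbi et al. (2026), since the normalization $f'(1)=0$ does not change $D_f$. For each $(s,a)$, define
$$u_\theta=\frac{\pi_\theta}{\nu},\qquad x_\theta=f'(u_\theta),\qquad h_\theta=\frac{\nu}{f''(u_\theta)},\qquad w_\theta(s,a)=\frac{h_\theta(s,a)}{\sum_{a'}h_\theta(s,a')}.$$
Let $1/\lambda_f$ be the largest of $1$, $\sup_{s,p}D_f(p\|\nu(\cdot|s))$ and $\sup_{\theta,s}\langle w_\theta(s,\cdot),|x_\theta(s,\cdot)|\rangle$. It is finite (Appendix A). **Throughout, we assume $\mathbf A_f$, $\mathbf A_\rho$ and $0\le\lambda\le\lambda_f$.**

We center $q_\theta-\lambda\theta$ in two ways, taking inner products over actions at each state:
$$\zeta_\theta=q_\theta-\lambda\theta-\langle w_\theta,q_\theta-\lambda\theta\rangle,\qquad\mathrm{adv}_\theta=q_\theta-\lambda\theta-\langle\pi_\theta,q_\theta-\lambda\theta\rangle .$$
For $\lambda=0$, $\mathrm{adv}_\theta$ is the usual advantage. Finally, set
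$$g_\theta=h_\theta\zeta_\theta,\qquad M_\theta=(\mathrm{Id}-\gamma P_{\pi_\theta})^{-1},\qquad d_\theta=\rho^\top M_\theta .$$
Note that $\rho_{\min}\le d_\theta(s)\le1/\bar\gamma$.

**Theorem 3.1 (Self-bounded smoothness).** We have $\partial v_\theta(s)/\partial\theta(s',a)=M_\theta(s,s')g_\theta(s',a)$. If $\omega\|\Delta\|_1\le1/10$, then for every $s$,
$$\big|v_{\theta+\Delta}(s)-v_\theta(s)-\langle\nabla v_\theta(s),\Delta\rangle\big|\le\omega\|\Delta\|_1^2\Big(7\|\nabla v_\theta(s)\|_1+\frac{\lambda}{2\bar\gamma}\Big).$$

The proof is in Appendix B. The next result takes the place of a Łojasiewicz inequality. Given an anchor weight $\beta>0$, call $\tau\in(0,1/2]$ *admissible for $\beta$* if $1/f''(u)\le\bar\gamma^2\beta/12$ for all $u\le\tau$. For instance, $\min\{1/2,\bar\gamma^2\beta/(12\omega)\}$ is admissible. Let
$$K(\tau)=\max\Big\{1,\ \sup_{\tau\le u\le1/\underline\nu}uf''(u)\Big\}.$$
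For softmax, $K(\tau)=1$.

**Theorem 3.2 (Drift inequality).** Let $\tau$ be admissible for $\beta$. Put $K=K(\tau)$ and $U=\nabla v_\theta(\rho)+\beta(\nu-\pi_\theta)$.

1. If $u_\theta(s,a)\le\tau$, then $U(s,a)\ge\underline\nu\beta/4$.
2. If $\mathrm{adv}_\theta(s,a)\ge D$ for some $D\ge2AK\beta/\rho_{\min}$, then
$$U(s,a)\ge\frac{\underline\nu\beta}2-\frac{4AK}D\,d_\theta(s)\|g_\theta(s,\cdot)\|_\infty^2 .$$

We prove this in Appendix C. The negative term is proportional to the gain in value at $s$. So when an action has a large advantage, either its logit rises or the value does.

## 4 Convergence Analysis of Anchored $f$-PG

**The anchored $f$-PG algorithm.** For a trajectory of length $H$ drawn from $\rho$ and $\pi_\theta$, the estimator of Labbi et al. (2026) is
$$\sum_{i=0}^{H-1}\gamma^i\Big\{r_\theta(s_i,a_i)\sum_{j=0}^i\nabla\log\pi_\theta(a_j|s_j)-\lambda\nabla D_f(\pi_\theta(\cdot|s_i)\|\nu(\cdot|s_i))\Big\}.\tag{1}$$

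> **Algorithm 1 (Anchored $f$-PG).** Start from $\theta_0$ with $\sum_a\theta_0(s,a)=0$ for all $s$. For $t=0,\dots,T-1$:
> 1. Draw $B\ge1$ trajectories of length $H_t$ using $\pi_{\theta_t}$.
> 2. Let $\hat g_t$ be the average of (1) over them.
> 3. Set $\theta_{t+1}=\theta_t+\eta_t\big(\hat g_t+\beta_t(\nu-\pi_{\theta_t})\big)$.
>
> Return $\theta_T$.

Centering $\theta_0$ does not change the initial policy. We need only three properties of the estimator. Let $G=6\omega/\bar\gamma^2$.

**Lemma 4.1.** Each row of $\hat g_t$ sums to zero, $\|\hat g_t\|_1\le4\omega/\bar\gamma^2$, and
$$\big\|\mathbb E[\hat g_t\mid\theta_t]-\nabla v_{\theta_t}(\rho)\big\|_1\le GH_t\gamma^{H_t}.$$

**Convergence analysis.** The following theorem is our main result.

**Theorem 4.2.** Let $(\beta_t)$ be a deterministic, positive, nonincreasing sequence with $\beta_0\le1/S$. For some $\chi\in(0,1]$, choose $\eta_t$ and $H_t\ge1$ so that
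$$\eta_t=\frac{\chi\,\bar\gamma^4\underline\nu}{288\,\omega^3}\,\beta_t,\qquad GH_t\gamma^{H_t}\le\frac{\underline\nu\beta_t}8 .\tag{2}$$
Fix $\delta\in(0,1)$, a time $T\ge1$ with $\beta_{\lfloor T/2\rfloor}\le2\beta_T$, and $\tau$ admissible for $\beta_T$. Put
$$K=K(\tau),\qquad\Lambda=\log\frac{2SAT}{\delta\underline\nu\tau}+\|\theta_0\|_\infty .$$
Then, with probability at least $1-\delta$,
$$\|v_\star-v_{\theta_T}\|_\infty\le\frac3{\bar\gamma}\exp\Big(-\frac{\bar\gamma\,\underline\nu\,T\eta_T\beta_T}{256\,AK\Lambda}\Big)+\frac{AK\Lambda}{\bar\gamma^2}\Big(\frac{4000\,\beta_T}{\underline\nu\rho_{\min}}+24\lambda\chi\Big).$$

The full proof is in Appendix D.

***Sketch of the proof for softmax with $\lambda=0$.*** We track only $\eta\asymp\beta$ and ignore logarithms.

*Step 1.* By Theorem 3.1, one update changes $v_\theta(s)$ in mean by at least about $\eta(\Gamma^2-\beta\Gamma)\gtrsim-\eta\beta^2$, where $\Gamma$ is the size of its gradient. Over a block of $1/(\eta\beta)$ updates, no state loses more than about $\beta$.

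*Step 2.* Suppose that $v_\theta(s)$ stays well below its Bellman target throughout a block. By Theorem 3.2, the logit of the greedy action then grows by about $\eta\beta$ per update. This is impossible, because the logits have logarithmic range.

Each block therefore performs an approximate, damped Bellman update. Logarithmically many blocks give error about $\beta$, after about $\beta^{-2}$ updates.

**Sample complexity for specific choices of $f$.** In the corollaries, $\theta_0=0$, $B=1$ and $\epsilon\in(0,1]$. An *$\epsilon$-solution* means that $\|v_\star-v_{\theta_T}\|_\infty\le\epsilon$ with probability at least $1-\delta$. Parameter choices and proofs are in Appendix E.

**Corollary 4.3 (Complexity for softmax).** Let $f(u)=u\log u-u+1$. With constant parameters, Algorithm 1 returns an $\epsilon$-solution using
$$TH=\tilde O\bigg(\frac{A^3}{\epsilon^2\,\bar\gamma^{10}\,\underline\nu^4\rho_{\min}^2}\Big(1+\frac{\lambda A}{\bar\gamma^2\epsilon}\Big)\bigg)$$
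samples. For the unregularized problem, this is $\tilde O(\epsilon^{-2}\bar\gamma^{-10}\rho_{\min}^{-2}\underline\nu^{-7})$.

For $\lambda>0$, the bound of Labbi et al. (2026) scales as $\epsilon^{-1}\exp(\Theta(1/(\lambda\bar\gamma^2\rho_{\min})))$. Corollary 4.3 has no exponential factor, but theirs remains smaller when $\epsilon$ is exponentially small in $1/\lambda$.

**Corollary 4.4 (Anytime rate).** Take softmax and $\lambda=0$. There is a schedule, independent of $T$ and $\rho$, such that with probability at least $1-\delta$, simultaneously for all $T\ge1$,
$$\|v_\star-v_{\theta_T}\|_\infty=O\bigg(\frac{A^{3/2}\log^2((T+8)/\delta)}{\bar\gamma^{9/2}\,\underline\nu^2\rho_{\min}\sqrt T}\bigg).$$

Summing over episodes gives regret $\tilde O(\sqrt T)$, compared with $\tilde O(T^{5/6})$ in Zhang et al. (2021a).

**Corollary 4.5 (Complexity for other generators).** Let $\lambda=0$.

1. For the Tsallis generator $f(u)=\frac{u^\alpha-\alpha u+\alpha-1}{\alpha(\alpha-1)}$ with $\alpha\in(0,1)$, an $\epsilon$-solution is obtained with
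$$TH=\tilde O\bigg(\frac A{\bar\gamma^2}\Big(\frac A{\epsilon\,\bar\gamma^4\underline\nu^2\rho_{\min}}\Big)^{5-3\alpha}\bigg).$$
2. For fixed $f$ and fixed problem parameters, $\tilde O(\epsilon^{-2})$ samples suffice if $uf''(u)$ is bounded, and $\tilde O(\epsilon^{-5})$ suffice if $f''$ is nonincreasing near $0$.

The first case of part 2 includes Jensen–Shannon. The second includes every generator allowed by Labbi et al. (2026).

**Lower bounds.** Every algorithm needs $\Omega(\epsilon^{-2})$ samples in the worst case, by the standard testing argument recalled in Appendix F. Tsallis policies face a further obstruction.

**Proposition 4.6.** Take one state, two actions with rewards $1$ and $0$, uniform $\nu$, $\theta_0=0$, and the Tsallis generator with $\alpha\in(0,1)$. Run Algorithm 1 with any batch size, any $\lambda\in[0,\lambda_f]$, any horizons, and any deterministic $\eta_t,\beta_t\in[0,1]$. Each update may also be followed by the projection of Labbi et al. (2026). Then the expected unregularized suboptimality of $\theta_T$ is at least
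$$c\Big(1+\sum_{t<T}\eta_t\Big)^{-1/(3-2\alpha)},$$
where $c>0$ depends only on $\alpha$ and $\gamma$.

Taking $\beta_t=0$ covers the original $f$-PG, which therefore needs $\Omega(\epsilon^{-(3-2\alpha)})$ updates. For $\alpha<1/2$, no sharper analysis of that method can match Corollary 4.3.

## 5 Conclusion

Under an exploratory initial distribution, softmax policy gradient with a log-barrier attains the optimal last-iterate exponent without preconditioning, variance reduction or large batches. The same argument gives polynomial rates for the $f$-softargmax family of Labbi et al. (2026). We do not claim optimality in $A$, $\bar\gamma$, $\underline\nu$ or $\rho_{\min}$, nor for the Tsallis exponent. It also remains open whether plain gradient steps can reach, with polynomial constants, the regularized rate $1/(\epsilon\max\{\epsilon,\lambda\})$ that Liu (2026) obtains with a generative model.

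# Appendix

## A Notations

Norms of arrays are entrywise. A subscript $t$ or $k$ denotes evaluation at $\theta_t$ or $\theta_k$. We omit the state when it is fixed. The notation $\tilde O$ hides polylogarithmic factors in $1/\epsilon$, $1/\delta$ and the problem parameters.

We use the following facts from Labbi et al. (2026, Lemma B.1 and Corollary B.7). The policy $\pi_\theta$ is positive and twice continuously differentiable. At each state, $x_\theta(a)=\theta(a)-\mu_\theta$ for a scalar $\mu_\theta$ with $\nabla\mu_\theta=w_\theta$. Consequently,
$$\nabla\pi_\theta(a)=h_\theta(a)(\mathbf 1_a-w_\theta).\tag{3}$$
Assumption $\mathbf A_f$ gives $h_\theta\le\omega\pi_\theta$.

To see that $\lambda_f>0$, note first that $f$ is bounded. Next, $\langle h_\theta,|x_\theta|\rangle\le\sup|f'/f''|$. Finally, some action has $u_\theta\ge1$, so $\sum_ah_\theta(a)\ge\underline\nu/\max_{[1,1/\underline\nu]}f''$.

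Since $\lambda\le\lambda_f$, we have $|r_\theta|\le1$, and $|v_\theta|$, $|v_\star|$, $|q_\theta|$ are at most $1/\bar\gamma$. In the definition of $\zeta_\theta$ we may replace $\theta$ by $x_\theta$. As $x_\theta(a)\le0$ when $u_\theta(a)\le1$,
$$u_\theta(a)\le1\quad\Longrightarrow\quad\zeta_\theta(a)\ge-2/\bar\gamma-1\ge-3/\bar\gamma .\tag{4}$$

## B Smoothness of the Objective

**Lemma B.1.** Suppose that $e^{-c_z}\le\pi'(a|z)/\pi(a|z)\le e^{c_z}$ for all $z,a$, and let $c=\sum_zc_z$. Then the matrices $M=(\mathrm{Id}-\gamma P_\pi)^{-1}$ and $M'=(\mathrm{Id}-\gamma P_{\pi'})^{-1}$ satisfy $e^{-2c}M\le M'\le e^{2c}M$ entrywise.

*Proof.* Changing one state at a time, we may assume that the policies differ only at $z$. Let $n_0$ and $n_1$ be the first times $i\ge0$ and $i\ge1$, respectively, with $s_i=z$. By the Markov property,
$$M(s,s')=\mathbb E_s\sum_{i<n_0}\gamma^i\mathbf 1\{s_i=s'\}+\mathbb E_s[\gamma^{n_0}]\,M(z,s'),$$
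$$M(z,s')=\frac{\sum_a\pi(a|z)\,\mathbb E_{z,a}\sum_{i<n_1}\gamma^i\mathbf 1\{s_i=s'\}}{\sum_a\pi(a|z)\,\mathbb E_{z,a}[1-\gamma^{n_1}]}.$$
All four expectations are nonnegative and do not depend on $\pi(\cdot|z)$. The numerator and denominator each change by a factor in $[e^{-c},e^c]$. ∎

**Proof of Theorem 3.1.** Let $n=\|\Delta\|_1$. A superscript $y\in[0,1]$ denotes evaluation at $\theta+y\Delta$, and a dot denotes $d/dy$. At a state $s'$, we have $\dot x^y(a)=\Delta(a)-\langle w^y,\Delta\rangle$, so $|\dot x^y(a)|\le\|\Delta(s',\cdot)\|_1$. Moreover,
$$\frac d{dy}\log\pi^y=\frac{\dot x^y}{u^yf''(u^y)},\qquad\frac d{dy}\log h^y=-\frac{f'''(u^y)}{f''(u^y)^2}\,\dot x^y .$$
Both are at most $\omega\|\Delta(s',\cdot)\|_1$ in absolute value. Hence $h^y$, $w^y$ and (by Lemma B.1) $M^1$ lie within factors $e^{\pm\omega n}$, $e^{\pm2\omega n}$ and $e^{\pm2\omega n}$ of $h^0$, $w^0$ and $M^0$.

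Subtracting the Bellman equations of the two policies gives $v^1-v^0=M^1F$, where
$$F(s')=\Big[\langle\pi^y,q^0\rangle-\lambda D_f(\pi^y\|\nu)\Big]_{y=0}^{y=1}=\int_0^1\langle\dot\pi^y,\zeta^0-\lambda y\Delta\rangle\,dy .$$
The second equality holds because $\dot\pi^y$ sums to zero and $q^0-\lambda x^y$ differs from $\zeta^0-\lambda y\Delta$ by a constant. By (3),
$$\dot\pi^y(a)=\sum_{a'}h^y(a)w^y(a')\big(\Delta(a)-\Delta(a')\big).$$
Since $e^{5\omega n}-1\le7\omega n$ for $\omega n\le1/10$, comparing coefficients yields
$$\big|M^1(s,s')\dot\pi^y(a)-M^0(s,s')\dot\pi^0(a)\big|\le7\omega n^2M^0(s,s')h^0(a).$$
Also $\langle\dot\pi^0,\zeta^0\rangle=\langle g^0,\Delta\rangle$, because $g^0$ sums to zero, and $|\langle\dot\pi^y,\Delta\rangle|\le\omega n^2$. The rows of $M^1$ sum to $1/\bar\gamma$. Therefore
$$\Big|v^1(s)-v^0(s)-\sum_{s',a}M^0(s,s')g^0(s',a)\Delta(s',a)\Big|\le7\omega n^2\sum_{s',a}M^0(s,s')|g^0(s',a)|+\frac{\lambda\omega n^2}{2\bar\gamma}.$$
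This identifies the gradient and proves the bound. ∎

## C Drift Inequality

**Proof of Theorem 3.2.** Fix $s$ and drop $s$ and $\theta$, so that $U(a)=d\,g(a)+\beta(\nu(a)-\pi(a))$.

**Part 1.** By admissibility and (4),
$$d\,g(a)\ge-\frac1{\bar\gamma}\cdot\frac{\nu(a)\bar\gamma^2\beta}{12}\cdot\frac3{\bar\gamma}=-\frac{\beta\nu(a)}4 .$$
The anchor contributes at least $\beta\nu(a)/2$, since $\tau\le1/2$.

**Part 2.** Actions with $u(a')\le\tau$ have total probability at most $\tau$ and satisfy (4). The others satisfy $\pi(a')\le Kh(a')$. Also $\tau\le K/f''(\tau)\le K\bar\gamma^2\beta/12$, so $3\tau/\bar\gamma\le D/4$. Thus
$$\zeta(a)=\mathrm{adv}(a)+\langle\pi,\zeta\rangle\ge D-\frac{3\tau}{\bar\gamma}-AK\|g\|_\infty\ge\frac{3D}4-AK\|g\|_\infty .$$

Suppose first that $\|g\|_\infty\le D/(2AK)$, so that $\zeta(a)\ge D/4$. If $u(a)\le1/2$, then $U(a)\ge\beta\nu(a)/2$. Otherwise $d\,g(a)\ge\rho_{\min}\pi(a)D/(4K)\ge\beta\pi(a)$, using $A\ge2$, and so $U(a)\ge\beta\nu(a)$.

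Suppose now that $\|g\|_\infty>D/(2AK)$. Then $d\|g\|_\infty\ge\beta$, and
$$U(a)\ge\beta\nu(a)-2d\|g\|_\infty\ge\beta\nu(a)-\frac{4AK}Dd\|g\|_\infty^2 .\qquad∎$$

## D Convergence Analysis of Stochastic Policy Gradient

### D.1 Bounding the estimator

**Proof of Lemma 4.1.** By (3), $\nabla\log\pi_\theta(a|s)$ has zero row sums and $\ell_1$ norm at most $2\omega$. The same holds for $\lambda\nabla D_f=\lambda h_\theta(x_\theta-\langle w_\theta,x_\theta\rangle)$, since $\lambda\le\lambda_f$. The $i$-th term of (1) thus has norm at most $2\omega(i+2)\gamma^i$, and these bounds sum to at most $4\omega/\bar\gamma^2$.

By the log-derivative identity, that term has mean $\gamma^i\nabla\mathbb E[r_\theta(s_i,a_i)]$. The series of means converges uniformly in $\theta$, so its sum is $\nabla v_\theta(\rho)$. Its tail from $i=H$ has norm at most $2\omega(H+2)\gamma^H/\bar\gamma^2\le GH\gamma^H$. ∎

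### D.2 A high-probability event

Adopt the setting of Theorem 4.2, and put
$$\beta=\beta_T,\qquad\ell=\log(2SAT/\delta)>1,\qquad N=\frac1{\bar\gamma\rho_{\min}} .$$
Write $\hat g_k=\nabla v_k(\rho)+b_k+\xi_k$, where $b_k$ is the bias and $\xi_k$ is conditionally centered. With $U_k=\nabla v_k(\rho)+\beta_k(\nu-\pi_k)$, the update is $\theta_{k+1}-\theta_k=\eta_k(U_k+b_k+\xi_k)$. By (2), Lemma 4.1 and $\beta_k\le1/S$,
$$\omega G^2\eta_k=\frac{\chi\underline\nu\beta_k}8,\qquad\|b_k\|_1\le\frac{\underline\nu\beta_k}8,\qquad\|\theta_{k+1}-\theta_k\|_1\le\eta_kG\le\frac\chi{48\omega}.\tag{5}$$
Note that $\tau$ is admissible for every $\beta_k$ with $k\le T$. Define
$$\Gamma_k(s)=\sum_{s'}M_k(s,s')\|g_k(s',\cdot)\|_\infty,\qquad E_k(s)=\sum_{s'}M_k(s,s')d_k(s')\|g_k(s',\cdot)\|_\infty^2 .$$
Cauchy–Schwarz gives $\Gamma_k(s)^2\le NE_k(s)$.

**Lemma D.1.** With probability at least $1-\delta$, the following hold for all $s,a$, with sums over $t\le k<t'$. For all $0\le t\le t'\le T$,
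$$\theta_{t'}(s,a)-\theta_t(s,a)\ge\sum\eta_k\Big(U_k(s,a)-\frac{\underline\nu\beta_k}4\Big)-\frac{\chi\ell}2 .\tag{6}$$
For all $\lfloor T/2\rfloor\le t\le t'\le T$,
$$\sum\eta_k\langle\nabla v_k(s),\xi_k\rangle\ge-\frac14\sum\eta_kE_k(s)-\frac{N\beta\ell}2 .\tag{7}$$

*Proof.* Let $X_k$ be martingale differences, each lying in a predictable interval of length $2c_k$. Fix $t$ and $y>0$. By Hoeffding's lemma, $\exp(-y\sum X_k-\frac{y^2}2\sum c_k^2)$ is a supermartingale in $t'$. By Ville's inequality, with probability at least $1-e^{-\ell}$,
$$\sum X_k\ge-\frac y2\sum c_k^2-\frac\ell y\quad\text{for all }t'.$$

For (6), take $X_k=\eta_k\xi_k(s,a)$, $c_k=\eta_kG$ and $y=2/\chi$. By (5), $yc_k^2/2\le\eta_k\underline\nu\beta_k/8$, and the bias costs at most the same amount.

For (7), take $X_k=\eta_k\langle\nabla v_k(s),\xi_k\rangle$, $c_k=\eta_kG\Gamma_k(s)$ and $y=2/(N\beta)$. Here $\beta_k\le2\beta$, so $c_k^2\le\eta_kE_k(s)N\beta/4$.

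A union bound over at most $T(SA+S)\le2SAT$ events concludes. ∎

The rest of Appendix D is deterministic on this event.

**Lemma D.2 (Range of the logits).** For all $s,a$ and $t,t'\le T$, we have $\theta_{t'}(s,a)-\theta_t(s,a)\le AK\Lambda$.

*Proof.* Fix $s$, and let $R=K\log(1/(\underline\nu\tau))+\|\theta_0\|_\infty$. Integrating $f''(u)\le K/u$ shows that $R\ge f'(1/\underline\nu)-f'(\tau)$.

The rows of $\theta_k$ sum to zero, so some $a'$ has $\theta_k(a')\ge0$. If $\theta_k(a)<-R$, then
$$f'(u_k(a))=f'(u_k(a'))+\theta_k(a)-\theta_k(a')\le f'(\tau).$$
In that case $U_k(a)\ge\underline\nu\beta_k/4$ by Theorem 3.2(1).

Suppose that $\theta_{t'}(a)<-R$, and let $t-1$ be the last earlier time at which this coordinate is at least $-R$. By (5), $\theta_t(a)\ge-R-1/2$. Then (6) gives $\theta_{t'}(a)\ge-R-\ell\ge-K\Lambda$. All logits are thus at least $-K\Lambda$. By the zero-sum property, they are at most $(A-1)K\Lambda$. ∎

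### D.3 Approximate monotone improvement

Set
$$L=\frac{16AK\Lambda}{\underline\nu},\qquad\sigma=\frac{AK\Lambda}{\bar\gamma}\Big(\frac{304\,\beta}{\underline\nu\rho_{\min}}+2\lambda\chi\Big).$$
We have $\Lambda>2$, $\Lambda\ge\ell$ and $L\ge64\Lambda$. A *block* is an integer interval $[t_0,t_1]\subseteq[\lfloor T/2\rfloor,T]$ such that $L\le\sum_{k=t_0}^{t_1-1}\eta_k\beta_k\le L+1$.

**Lemma D.3.** For all $t\le t'$ in a block and all states $s$,
$$v_{t'}(s)\ge v_t(s)+\frac12\sum_{k=t}^{t'-1}\eta_kd_k(s)\|g_k(s,\cdot)\|_\infty^2-\sigma .$$

*Proof.* Write $E_k=E_k(s)$ and $\Gamma_k=\Gamma_k(s)$. The gradient formula gives
$$\langle\nabla v_k(s),\nabla v_k(\rho)\rangle\ge E_k,\qquad|\langle\nabla v_k(s),\nu-\pi_k\rangle|\le2\Gamma_k,$$
$$|\langle\nabla v_k(s),b_k\rangle|\le\beta_k\Gamma_k/8,\qquad\|\nabla v_k(s)\|_1\le A\Gamma_k .$$
By (5), Theorem 3.1 applies to each update. Since $A\underline\nu\le1$, its remainder is at most $\eta_k\beta_k\big(\frac78\Gamma_k+\frac{\lambda\chi\underline\nu}{16\bar\gamma}\big)$. Hence
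$$v_{k+1}(s)-v_k(s)\ge\eta_k\Big(E_k-3\beta_k\Gamma_k-\frac{\lambda\chi\underline\nu\beta_k}{16\bar\gamma}+\langle\nabla v_k(s),\xi_k\rangle\Big).$$
Next, $3\beta_k\Gamma_k\le E_k/4+9N\beta_k^2\le E_k/4+18N\beta\beta_k$. Summing and using (7),
$$v_{t'}(s)-v_t(s)\ge\frac12\sum\eta_kE_k-\Big(18N\beta+\frac{\lambda\chi\underline\nu}{16\bar\gamma}\Big)(L+1)-\frac{N\beta\ell}2 .$$
The subtracted terms total at most $19N\beta L+\lambda\chi\underline\nu L/(8\bar\gamma)=\sigma$. Finally, $E_k\ge d_k(s)\|g_k(s,\cdot)\|_\infty^2$ because $M_k(s,s)\ge1$. ∎

### D.4 Each block performs a Bellman update

**Lemma D.4.** Every block satisfies $v_{t_1}\ge\frac34v_{t_0}+\frac14\mathcal Tv_{t_0}-3\sigma$ at every state.

*Proof.* Fix $s$, and let $2D=(\mathcal Tv_{t_0})(s)-v_{t_0}(s)$. We must show that $v_{t_1}(s)\ge v_{t_0}(s)+D/2-3\sigma$. If $D\le4\sigma$, this follows from Lemma D.3.

Suppose that $D>4\sigma$ and that the claim fails. Apply Lemma D.3 on $[t,t_1]$ and on $[t_0,t_1]$ at $s$, and on $[t_0,t]$ at all states. For every $t$ in the block, we obtain
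$$v_t(s)\le v_{t_0}(s)+\frac D2,\qquad\sum_{k=t_0}^{t_1-1}\eta_kd_k(s)\|g_k(s,\cdot)\|_\infty^2\le D,\qquad q_t\ge q_{t_0}-\sigma .\tag{8}$$

**Step 1: leading actions have a large advantage.** Let $e_t(a)=q_{t_0}(s,a)-\lambda\theta_t(s,a)$. Call $a$ *leading at time $t$* if $e_t(a)\ge\max e_t-\sigma$.

The function $p\mapsto\langle p,q_{t_0}\rangle-\lambda D_f(p\|\nu)$ is concave, and its gradient at $\pi_t$ equals $e_t$ up to a constant. Since $v_t(s)=\langle\pi_t,q_t\rangle-\lambda D_f(\pi_t\|\nu)$, the tangent inequality gives
$$(\mathcal Tv_{t_0})(s)-v_t(s)\le\max e_t-\langle\pi_t,q_t-\lambda\theta_t\rangle .$$
By (8), the left side is at least $3D/2$, and a leading action satisfies
$$\mathrm{adv}_t(s,a)\ge3D/2-2\sigma\ge D .$$
Also $D>4\sigma\ge2AK\beta_t/\rho_{\min}$, so Theorem 3.2(2) applies. Define
$$\Phi(t)=\sum_{k=t_0}^{t-1}\eta_k\Big(\frac{\underline\nu\beta_k}4-\frac{4AK}Dd_k(s)\|g_k(s,\cdot)\|_\infty^2\Big).$$
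If $a$ is leading at all times in $[t,t')\subseteq[t_0,t_1)$, then (6) yields
$$\theta_{t'}(a)-\theta_t(a)\ge\Phi(t')-\Phi(t)-\chi\ell/2 .\tag{9}$$

**Step 2: one logit must grow.** Let $a^\star$ maximize $e_{t_0}$. We claim that
$$\theta_{t_1}(a^\star)-\theta_{t_0}(a^\star)\ge\Phi(t_1)-\chi\ell .\tag{10}$$
If $\lambda=0$, then $a^\star$ is always leading, and (9) proves the claim.

If $\lambda>0$, put
$$z_t(a)=\frac{\max e_{t_0}-e_t(a)}\lambda-\Phi(t).$$
Then $z_{t_0}\ge0$, and $z_t(a)$ has the same increments as $\theta_t(a)-\Phi(t)$. By (5), it drops by at most $\eta_t(G+1)\le\chi/2$ in one step.

We show by induction on $t'$ that $z_{t'}(a)\ge-\chi\ell$ for every $a$. Suppose that $z_{t'}(a)<0$, and let $t-1$ be the last earlier time with $z_{t-1}(a)\ge0$. Then $z_t(a)\ge-\chi/2$. For $t\le k<t'$, we have $z_k(a)<0$, so the induction hypothesis gives
$$\max e_k-e_k(a)=\lambda\big(z_k(a)-\min z_k\big)\le\lambda\chi\ell\le\sigma .$$
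Thus $a$ is leading on $[t,t')$, and (9) gives $z_{t'}(a)\ge-\chi/2-\chi\ell/2\ge-\chi\ell$. Taking $a=a^\star$ and $t'=t_1$ proves (10).

**Step 3: contradiction.** By (8), $\Phi(t_1)\ge\underline\nu L/4-4AK=4AK\Lambda-4AK$. Since $\Lambda>2$ and $\ell\le\Lambda$, the right side of (10) exceeds $AK\Lambda$. This contradicts Lemma D.2. ∎

### D.5 Proof of Theorem 4.2

By Lemma D.4, the contraction property of $\mathcal T$ and $v_\star\ge v_{t_1}$, every block satisfies
$$\|v_\star-v_{t_1}\|_\infty\le(1-\bar\gamma/4)\|v_\star-v_{t_0}\|_\infty+3\sigma .$$
Each weight $\eta_k\beta_k$ is at most $1$, and the weights with $\lfloor T/2\rfloor\le k<T$ sum to at least $T\eta_T\beta_T/2$. Form consecutive blocks backward from $T$ until the remaining weight is below $L$. Each block has weight at most $2L$, so their number is
$$m\ge\frac{T\eta_T\beta_T}{4L}-\frac12 .$$
The error at the start of the earliest block is at most $2/\bar\gamma$. Unrolling the recursion gives
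$$\|v_\star-v_T\|_\infty\le\frac2{\bar\gamma}e^{-\bar\gamma m/4}+\frac{12\sigma}{\bar\gamma}\le\frac3{\bar\gamma}\exp\Big(-\frac{\bar\gamma T\eta_T\beta_T}{16L}\Big)+\frac{12\sigma}{\bar\gamma}.$$
Substituting $L$ and $\sigma$ proves the theorem. ∎

## E Application to Common $f$-Divergences

### E.1 Kullback–Leibler and $\alpha$-Tsallis

We treat softmax as the case $\alpha=1$. For $\alpha\in(0,1]$, we have $f''(u)=u^{\alpha-2}$. So $\mathbf A_f$ holds with $\omega=2\underline\nu^{\alpha-1}$, and $K(\tau)=\tau^{\alpha-1}$. For softmax, $\omega=1$ also works.

The allowed temperatures are given by $1/\lambda_f\le1/\alpha+\log(1/\underline\nu)$. Indeed, for $u\le1$ we have $f(u)\le1/\alpha$ and $|f'(u)|/f''(u)\le1$. For $u\ge1$ we have $f'(u)\le\log u$. Jensen's inequality gives $\sum_ah_\theta(a)\ge1$.

**Proof of Corollaries 4.3 and 4.5(1).** Let $X=SA/(\delta\epsilon\bar\gamma\underline\nu\rho_{\min})\ge4$, and let $\bar\Lambda=C\log X$ for a large absolute constant $C$. Choose
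$$\tau=\frac{\epsilon\bar\gamma^4\underline\nu\rho_{\min}}{144000\,A\bar\Lambda},\qquad\beta=\frac{12\tau^{2-\alpha}}{\bar\gamma^2},\qquad\frac1\chi=1+\frac{72\lambda AK\bar\Lambda}{\bar\gamma^2\epsilon},$$
$$T=\Big\lceil\frac{4096\,A\bar\Lambda}{\chi\bar\gamma}\,(\underline\nu\tau)^{-(5-3\alpha)}\log\frac9{\bar\gamma\epsilon}\Big\rceil .$$
Then $\tau$ is admissible for $\beta$, and $\beta\le\rho_{\min}\le1/S$. Both $T$ and $1/\tau$ are bounded by an absolute power of $X\bar\Lambda$, so $\Lambda\le\bar\Lambda$ when $C$ is large enough.

With $\omega=2\underline\nu^{\alpha-1}$, we have $K\beta=12\tau/\bar\gamma^2$ and $\eta\beta=\chi\underline\nu\tau^{4-2\alpha}/(2\omega^3)$. Substituting shows that each of the three terms in Theorem 4.2 is at most $\epsilon/3$. Condition (2) holds for some $H=O(\bar\Lambda/\bar\gamma)$. Multiplying $T$ by $H$ gives both bounds. ∎

**Proof of Corollary 4.4.** Take $\omega=\chi=1$, and for a large absolute constant $C\ge1$ set
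$$l_t=\log\frac{t+8}\delta,\qquad\beta_\circ=\frac{C\sqrt A}{\bar\gamma^{5/2}\underline\nu},\qquad\beta_t=\min\Big\{\frac1S,\frac{\beta_\circ l_t}{\sqrt{t+8}}\Big\}.$$
Choose $\eta_t$ and $H_t$ by (2). The sequence $(\beta_t)$ is nonincreasing, and $\beta_{\lfloor T/2\rfloor}\le2\beta_T$ for every $T$.

If $\beta_T=1/S$, then $\beta_\circ l_T/\sqrt T\ge\rho_{\min}$, and the claim follows from the trivial bound $1/\bar\gamma$.

Otherwise $\sqrt{T+8}\ge S\beta_\circ$ and $\beta_T\ge(T+8)^{-1/2}$. Apply Theorem 4.2 with $\tau=\bar\gamma^2\beta_T/12$ and failure probability $\delta/(2T^2)$. Then $\Lambda\le c_0l_T$, for an absolute constant $c_0$ independent of $C$. The exponent in the theorem has magnitude at least $C^2l_T/(9\cdot256\cdot288\,c_0)$, which exceeds $l_T$ for large $C$. The first term is therefore at most $3/(\bar\gamma T)$, and the second has the stated order. A union bound over $T$ concludes. ∎

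### E.2 General generators

**Proof of Corollary 4.5(2).** Take $\chi=1$ and a small constant sequence $\beta$. If $\log(1/\tau)=O(\log(1/\beta))$, Theorem 4.2 gives error $\tilde O(K\beta)$ after $\tilde O(K/\beta^2)$ updates.

If $uf''(u)$ is bounded, choose $\tau=\bar\gamma^2\beta/(12\omega)$. Then $K=O(1)$, and $\beta=\tilde\Theta(\epsilon)$ gives the first claim.

Suppose that $f''$ is nonincreasing on $(0,u_0]$, with $u_0\le1/2$. Since $f''(u)\ge1/(\omega u)$, for small $\beta$ there is $\tau\le u_0$ with $f''(\tau)=12/(\bar\gamma^2\beta)$. This $\tau$ is admissible and is at least $\bar\gamma^2\beta/(12\omega)$. For $u\le u_0$,
$$\tfrac12u^2f''(u)\le\int_0^1yf''(y)\,dy=f(0).$$
Hence $uf''(u)\le\sqrt{2f(0)f''(\tau)}$ on $[\tau,u_0]$, while $uf''(u)$ is bounded on $[u_0,1/\underline\nu]$. So $K=O(\beta^{-1/2})$, and $\beta=\tilde\Theta(\epsilon^2)$ gives the second claim. ∎

## F Lower Bounds

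**The exponent 2.** This is the classical two-point argument (see Mannor and Tsitsiklis, 2004). Let $\epsilon\le1/8$ and $\gamma=1/2$. Take three states with $\rho$ uniform. Two are absorbing, with rewards $1$ and $0$. The third has reward $0$ and two actions, which lead to the rewarding state with probabilities $1/2\pm2\epsilon$, and otherwise to the other absorbing state.

An $\epsilon$-optimal policy gives the better action probability at least $3/4$. It thus distinguishes this MDP from the one with the actions swapped. Each observed transition contributes $O(\epsilon^2)$ to the KL divergence between the two experiments. By Pinsker's inequality, success with probability $3/4$ in both requires $\Omega(\epsilon^{-2})$ samples.

**Proof of Proposition 4.6.** Constants here depend only on $\alpha$ and $\gamma$. Let action $2$ have reward $0$, and put
$$p=\pi_\theta(2),\qquad z=\theta(1)-\theta(2),\qquad Y=1+\max\{z,0\},\qquad\kappa=\frac{3-2\alpha}{1-\alpha}.$$
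The identity $(1-\alpha)z=(2p)^{\alpha-1}-(2-2p)^{\alpha-1}$ gives $p\asymp Y^{-1/(1-\alpha)}$. By (3),
$$\mathbb E_{a\sim\pi_\theta}\|\nabla\log\pi_\theta(a)\|_1=\frac{4h(1)h(2)}{h(1)+h(2)}\le4h(2)\lesssim p^{2-\alpha}\lesssim Y^{1-\kappa}.$$
Let $X_t$ be the $\ell_1$ norm of the part of $\hat g_t$ that contains the terms $\nabla\log\pi_\theta$. Then $X_t\le G$ and $\mathbb E[X_t\mid\theta_t]\lesssim Y_t^{1-\kappa}$.

When $z_t\ge0$, the divergence gradient and the anchor both make nonpositive contributions to $z_{t+1}-z_t$. The projection of Labbi et al. (2026) can only raise the smaller probability to a level below $1/2$, so it never increases $Y$. Thus $Y_{t+1}\le Y_t+\eta_tX_t$ when $z_t\ge0$. When $z_t<0$, we have $Y_t=1$ and $Y_{t+1}\le1+\eta_tG$.

In both cases, the mean value theorem gives $\mathbb E[Y_{t+1}^\kappa\mid\theta_t]\le Y_t^\kappa+C\eta_t$. Hence $\mathbb E[Y_T^\kappa]\le1+C\sum_{t<T}\eta_t$. The unregularized suboptimality is $p_T/\bar\gamma\gtrsim(Y_T^\kappa)^{-1/(3-2\alpha)}$, and Jensen's inequality completes the proof. ∎
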